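# The exact second order minimax regret for any number of experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent second-order bounds for prediction with expert advice measure variance under a distribution $q$ that the algorithm chooses, and that differs from the distribution it plays. We ask for the best possible guarantee when both distributions are free. For every number $N$ of experts and every $\epsilon=k/N$, the minimax regret to the average of the best $k$ experts, under a known variance budget $V$, is
$$\frac{\varphi(\Phi^{-1}(\epsilon))}{\epsilon}\sqrt V$$
up to an additive term in $[0,\,2B\ln(e/\epsilon)]$. Here $B$ is the range of the losses, and $\varphi,\Phi$ are the standard normal density and distribution function. The optimal $q$ is unique in the limit $B\to0$: it is the curvature distribution of a separable solution of the backward heat equation. The exact solution extends to arbitrary initial regrets, to matroid bases, and to planar flows.

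## 1 Introduction

The minimax regret of prediction with expert advice has long been known up to constant factors. Its leading constant for a given number of experts is much harder to find. With a fixed horizon it is known for two experts [8], three [1], four [3] and five [5], and for no larger number.

Freund, Harvey, Portella, Qi and Wang [12] recently proved a second-order bound for NormalHedge in which the variance is weighted by the *curvature* of the potential. They observe that these weights are forced once the potential is taken to be separable and to solve the backward heat equation. This leaves open whether that ansatz loses anything. We therefore make the weights a move in the game:

> The learner announces a distribution $p$ to play and a distribution $q$ under which variance is counted. What is the minimax regret for a given total variance, and which $q$ attains it?

Our main contribution is a closed-form solution of this game for **every** number of experts. The ansatz of [12] loses nothing, provided the potential has the right terminal condition and is recentered at each step. Against the best expert the value is $N\varphi(\Phi^{-1}(1/N))\sqrt V$ as $B\to0$.

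| $N$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| exact constant | 0.798 | 1.091 | 1.271 | 1.755 | 2.665 |
| tuned Hedge bound, $\sqrt{2\ln N}$ | 1.177 | 1.482 | 1.665 | 2.146 | 3.035 |

**Curvature weights close up into a polygon.** Under the optimal potential, no expert carries more than half of the curvature. The weights are therefore the side lengths of a closed polygon. Nature can use the directions of the sides to generate losses on which every $q$ sees at most as much variance, in expectation, as the curvature distribution does. An embedding of the circle into Hilbert space produces the analogous configurations for matroids and planar graphs.

**Discrete time.** Adding a small entropy term to the potential absorbs the whole discretization error. The leading constant is unchanged, and the additive cost depends on neither the number of rounds nor, for fixed $\epsilon$, the number of experts.

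**Related work.** Bounds in terms of the variance under the played distribution go back to Cesa-Bianchi, Mansour and Stoltz [7]. Marinov and Zimmert [18] showed that such bounds cannot adapt to all quantiles. Other weightings appear in Negrea et al. [21], in [12], and in Luo [17]. The sharpest leading constant in these works is $\sqrt{2\ln(1/\epsilon)}$, and ours is strictly smaller for every $\epsilon$. The lower bounds of [12, 21] do not determine the constant for any fixed $\epsilon$. On the other hand, NormalHedge and the algorithms of [17, 21] adapt to unknown $V$ and $\epsilon$, whereas ours is given both.

Our potential is known in a static setting. It is the largest expected maximum over all couplings of Gaussian variables, studied by Lai and Robbins [15], Meilijson and Nádas [19], and Natarajan, Song and Teo [20]. Li, Kuhn and Taşkesen [16] use the link between such bounds and separable regularizers for bandits. Our lower bound shows that the static bound can be attained sequentially.

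We also borrow several tools. The differential equation (1) is central to Bobkov's inequality and its martingale proof [2, 4], and the martingale in Section 7 is a discrete relative of the diffusion in [11]. The polygon condition is familiar from the semidefinite relaxation of max-cut [9]. Lemma 9 is an instance of the embeddings of von Neumann and Schoenberg [22]. For potentials as sub- and supersolutions in the fixed-horizon game, see [10, 13].

## 2 Problem setup

**Symbols and notation.** We write $[N]=\{1,\dots,N\}$ and $\Delta^{N-1}$ for the simplex. For $y\in\mathbb R^N$, $\mathbb E_q[y]$ and $\operatorname{Var}_q(y)$ are the mean and variance of $y_i$ when $i\sim q$. The Gaussian isoperimetric function is $I(w)=\varphi(\Phi^{-1}(w))$, with $I(0)=I(1)=0$. It is concave and symmetric about $1/2$, and
$$I'=-\Phi^{-1},\qquad I''=-1/I. \tag{1}$$
Also $I(w)^2\le w(1-w)$, by Cauchy–Schwarz, because $I(w)$ is the covariance of a standard normal variable with the indicator of its upper $w$-tail.

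Let $\omega(w)=\min\{w,1-w\}$. Every nonnegative concave $f$ on $[0,1]$ satisfies
$$|f(y)-f(w)|\le f(w)\,\frac{|y-w|}{\omega(w)}\qquad (0<w<1,\ 0\le y\le1), \tag{2}$$
since its chords through $w$ have slopes in $[-f(w)/(1-w),\,f(w)/w]$.

**Learning with a declared variance distribution.** Fix $B>0$ and an initial regret vector $x_0\in\mathbb R^N$. In round $j$:

1. The learner announces $p_j,q_j\in\Delta^{N-1}$, as functions of the past losses.
2. Nature reveals $\ell_j\in\mathbb R^N$ with $\max_{i,i'}|\ell_{j,i}-\ell_{j,i'}|\le B$.
3. The regret vector becomes $x_j=x_{j-1}+\Delta x_j$, where $\Delta x_j=\langle p_j,\ell_j\rangle\mathbf 1-\ell_j$.

The cumulative variance is
$$V_T=\sum_{j=1}^T\operatorname{Var}_{q_j}(\ell_j).$$
Freund et al. use $\widehat V_T=\sum_j\mathbb E_{q_j}[(\Delta x_j)^2]$, which is centered at the learner's loss. The two agree when $q_j=p_j$, and $V_T\le\widehat V_T$ always. So our upper bounds also hold under a budget on $\widehat V_T$.

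**Comparators.** Let $\mathcal S$ be a family of $k$-element subsets of $[N]$, called *teams*. We assume that each expert belongs to some team but not to all of them. Put $\epsilon=k/N$, $P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}$, and
$$\operatorname{Regret}(T)=\frac1k\max_{w\in P}\langle w,x_T\rangle .$$
In the *top-$k$ game*, $\mathcal S$ contains all $k$-subsets. The regret is then measured against the average of the best $k$ experts. It is at least the $\epsilon$-quantile regret, and it is the usual regret when $k=1$. The value of the game is
$$\operatorname{Val}(x_0,V)=\inf_{\text{learner}}\ \sup\{\operatorname{Regret}(T):\ T\ge0,\ \ell_1,\dots,\ell_T\text{ with }V_T\le V\}.$$
Our candidate for $k\operatorname{Val}$ is
$$U(x,s)=\max_{w\in P}\big\{\langle w,x\rangle+\sqrt s\,F(w)\big\},\qquad F(w)=\sum_{i=1}^N I(w_i). \tag{3}$$

## 3 The curvature distribution as an equilibrium in continuous time

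Consider the top-$k$ game with remaining budget $s>0$. By (1), the maximizer in (3) is
$$w_i=\Phi\Big(\frac{x_i-c}{\sqrt s}\Big),$$
where $c=c(x,s)$ is determined by $\sum_iw_i=k$. Hence $U(x,s)=kc+\sum_i\psi(x_i-c,s)$, where $\psi(y,s)=\mathbb E(y+\sqrt sZ)_+$ for a standard normal $Z$. As a function of the elapsed variance $V-s$, $\psi$ solves the backward heat equation. Its curvature distribution is
$$q_i^\star(x,s)=\frac{I(w_i)}{F(w)}\ \propto\ \partial_{yy}\psi(x_i-c,s).$$

By the implicit function theorem, $c$ and $U$ are smooth. Differentiating $\sum_iw_i=k$ gives $\nabla_xc=q^\star$, and therefore
$$\nabla_xU=w,\qquad \partial_sU=\frac{F(w)}{2\sqrt s},\qquad \tfrac12\nabla_x^2U[\xi,\xi]=\partial_sU\cdot\operatorname{Var}_{q^\star}(\xi). \tag{4}$$

The identities (4) are exact. The rest of this section is only motivation. If the learner plays $p=w/k$, a small loss vector changes $U$ by approximately
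$$\partial_sU\cdot\big(\operatorname{Var}_{q^\star}(\ell)-\operatorname{Var}_q(\ell)\big).$$
So the choice $q=q^\star$ keeps $U$ constant.

Conversely, we will see that $\max_iq_i^\star\le1/2$. Thus there are unit vectors $\nu_i$ with $\sum_iq^\star_i\nu_i=0$. Let $\ell_i=\delta\langle\nu_i,G\rangle$ for an isotropic random vector $G$. Then $\mathbb E\operatorname{Var}_{q^\star}(\ell)=\delta^2$, while $\mathbb E\operatorname{Var}_q(\ell)\le\delta^2$ for every $q$. Against these losses, no learner can make $U$ drift downward.

## 4 The algorithm in discrete time

Let $h(w)=-w\ln w-(1-w)\ln(1-w)$ and $g_s=\sqrt s\,I+2Bh$. Define
$$W(x,s)=\max_{w\in P}\Big\{\langle w,x\rangle+\sum_ig_s(w_i)\Big\},\qquad \eta_s(w)=\Big(\frac{\sqrt s}{I(w)}+\frac B{\omega(w)}\Big)^{-1}.$$
The maximizer is unique by strict concavity. It lies in $(0,1)^N$, because $P$ meets $(0,1)^N$ and $h$ has infinite slope at $0$ and $1$.

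> **Algorithm 1.** Set $s_0=V$. For $j=1,2,\dots$, while $s_{j-1}\ge0$:
>
> 1. Let $w_j$ be the maximizer in $W(x_{j-1},s_{j-1})$.
> 2. Announce $p_j=w_j/k$ and $q_{j,i}\propto\eta_{s_{j-1}}(w_{j,i})$.
> 3. Observe $\ell_j$ and set $s_j=s_{j-1}-\operatorname{Var}_{q_j}(\ell_j)$.

Both distributions are fixed before the losses are seen. In the top-$k$ game, step 1 can be done by nested bisection. At any fixed state with $s>0$, the announced $q$ tends to $q^\star$ as $B\to0$.

## 5 Main results

**Theorem 1 (Exact value).** In the top-$k$ game, for all $1\le k<N$ and $V,B>0$,
$$\frac{I(\epsilon)}\epsilon\sqrt V\ \le\ \operatorname{Val}(0,V)\ \le\ \frac{I(\epsilon)}\epsilon\sqrt V+2B\ln\frac e\epsilon .$$

The next theorem shows that a learner who departs from the curvature distribution pays for it in the leading term, however it chooses $p_j$.

**Theorem 2 (Uniqueness of the weights).** In the top-$k$ game, fix $x_0$, $V>0$, an expert $i$ and $\theta>0$. There is $c_0>0$, independent of $B$, with the following property. Suppose that a learner announces
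$$q_{j,i}\le q_i^\star(x_0,V)-\theta\quad\text{whenever }\ \|x_{j-1}-x_0\|_2\le\theta\ \text{ and }\ V_{j-1}\le\theta .$$
Then its worst-case regret is at least $U(x_0,V)/k+c_0$.

In particular, if a continuous rule $q(x,s)$ differs from $q^\star$ at some state, then it is strictly suboptimal from that state for all small $B$.

Theorem 1 is a special case of a result for general teams. For $w\in P$, let $L(w)$ be the linear space parallel to the smallest face of $P$ containing $w$. Equivalently, $d\in L(w)$ if $w\pm td\in P$ for some $t>0$.

**Definition 3.** The family $\mathcal S$ is *balanced* if, for every $w\in P$, there are vectors $D_1,\dots,D_N$ in a Hilbert space such that $\|D_i\|=I(w_i)$ and $(\langle D_i,z\rangle)_{i\in[N]}\in L(w)$ for every $z$.

**Theorem 4 (General teams and initial regrets).** For every $\mathcal S$, Algorithm 1 guarantees
$$\operatorname{Regret}(T)\le \frac{U(x_0,V)}k+2B\ln\frac e\epsilon\qquad\text{whenever }V_T\le V.$$
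If $\mathcal S$ is balanced, then $\operatorname{Val}(x_0,V)\ge U(x_0,V)/k$ for all $x_0$ and all $V,B>0$.

**Proposition 5.** The following families of teams are balanced:

(a) the bases of any matroid;

(b) the $0/1$ flows with prescribed integer supplies in a planar directed graph whose arcs are the experts.

Part (a) covers the top-$k$ game and spanning trees. Part (b) covers monotone paths across a planar grid and perfect matchings of a planar bipartite graph. Theorem 1 follows from Theorem 4 and part (a), since in the top-$k$ game concavity gives $U(0,V)=NI(k/N)\sqrt V$.

**Unequal guarantees.** Take $k=1$ and $x_0=-b$. Theorem 4 shows that the guarantees $x_{T,i}\le b_i$, starting from zero regret, can hold simultaneously only if
$$\langle w,b\rangle\ge\sqrt V\sum_iI(w_i)\qquad\text{for all }w\in\Delta^{N-1}.$$
This condition is also sufficient, up to an additive $2B\ln(eN)$. It describes the whole Pareto frontier for every $N$. For two experts and a fixed horizon, the frontier was found by Koolen [14].

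**Comparison with the fixed-horizon game.** With losses in $[0,1]$ we have $V_T\le T/4$, so a second-order guarantee implies a classical one. Asking for the stronger guarantee costs less than $6.1\%$ in the leading term.

**Corollary 6.** Let $R_T$ be the minimax top-$k$ regret for $T\ge2$ rounds with losses in $[0,1]$. Then
$$\frac{\sqrt8}3\cdot\frac{I(\epsilon)}{2\epsilon}\sqrt T-O_N(\ln T)\ \le\ R_T\ \le\ \frac{I(\epsilon)}{2\epsilon}\sqrt T+2\ln\frac e\epsilon .$$

For $N=6$ and $k=1$, the first unsolved case, this places the leading constant in $[0.706,\,0.750]$. The bounds of Kobzar, Kohn and Wang [13] give $[0.694,\,0.893]$. See [6] for the obstacles to an exact solution of that game.

**The effect of centering.** Let $\widehat{\operatorname{Val}}$ be the value when the budget constrains $\widehat V_T$. It may be smaller than $\operatorname{Val}$ for a given $N$. However, $I(\epsilon)/\epsilon$ is still the best constant that holds for all $N$.

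**Proposition 7.** In the top-$k$ game with $\epsilon=k/N$ fixed,
$$\liminf_{N\to\infty}\widehat{\operatorname{Val}}(0,V)\ge \frac{I(\epsilon)}{\epsilon}\sqrt V.$$

Sections 6 and 7 prove Theorem 4 and Proposition 5. The remaining proofs are in the appendices.

## 6 Controlling the discretization error

The analysis of Algorithm 1 reduces to one scalar inequality.

**Lemma 8.** Let $w\in(0,1)$, $u\in[0,1]$, $|r|\le B$ and $0\le v\le\min\{s,B^2/4\}$. Then
$$(u-w)r+g_{s-v}(u)\le g_s(w)+g_s'(w)(u-w)+\frac{\eta_s(w)}2\,(r^2-v).$$

*Proof.* Write
$$\omega=\omega(w),\qquad z=\frac{|u-w|}\omega,\qquad \lambda=\frac{\sqrt s\,\omega}{I(w)},\qquad \mu=\frac v{2\lambda+B}.$$
Then $\eta_s(w)=\omega/(\lambda+B)$ and $\mu\le B/4$.

*Curvature.* Apply (2) to $I$ and to $y(1-y)$. Since $w(1-w)\le\omega$,
$$-g_s''(y)=\frac{\sqrt s}{I(y)}+\frac{2B}{y(1-y)}\ge\frac{\lambda+2B}{\omega+|y-w|}.$$
Let $\beta(z)=(1+z)\ln(1+z)-z$. Integrating twice gives
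$$g_s(u)\le g_s(w)+g_s'(w)(u-w)-\omega(\lambda+2B)\beta(z).$$

*Time.* If $s>0$, then $(\sqrt s-\sqrt{s-v})I(w)\ge \omega v/(2\lambda)\ge\omega\mu$. If $s=0$, then $v=\mu=0$. In either case (2) gives
$$g_s(u)-g_{s-v}(u)\ge\omega\mu\,\frac{I(u)}{I(w)}\ge\omega\mu(1-z).$$

*Combining the two.* After dividing by $\omega$, it remains to prove
$$z|r|+z\mu-(\lambda+2B)\beta(z)-\mu\le\frac{r^2-v}{2(\lambda+B)}. \tag{5}$$
The convex conjugate of $\beta$ is $e^y-1-y$. Hence, for $0\le y<3A$,
$$zy-A\beta(z)\le A\big(e^{y/A}-1-y/A\big)\le\frac{y^2}{2(A-y/3)}.$$
Apply this with $(y,A)=(|r|,\lambda+4B/3)$ and with $(y,A)=(\mu,2B/3)$. The left side of (5) is then at most
$$\frac{r^2}{2(\lambda+B)}+\frac{\mu^2}B-\mu .$$
Finally, $\mu/B\le B/(8\lambda+4B)\le B/(2\lambda+2B)$. Therefore
$$\mu-\frac{\mu^2}B\ge\mu\,\frac{2\lambda+B}{2\lambda+2B}=\frac v{2(\lambda+B)},$$
which proves (5). ∎

*Proof of the upper bound in Theorem 4.* Fix a round $j\le T$ and drop its index. Let
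$$r=\Delta x-\mathbb E_q[\Delta x]\,\mathbf 1,\qquad v=\mathbb E_q[r^2]=\operatorname{Var}_q(\ell).$$
Then $|r_i|\le B$ and $v\le B^2/4$. Also $v\le s$, because $V_T\le V$.

Let $u\in P$. Since $\langle w,\Delta x\rangle=0$ and $\sum_iu_i=\sum_iw_i$, we have $\langle u,\Delta x\rangle=\langle u-w,r\rangle$. Summing Lemma 8 over the coordinates gives
$$\langle u,x+\Delta x\rangle+\sum_ig_{s-v}(u_i)\le W(x,s)+\sum_i\big(x_i+g_s'(w_i)\big)(u_i-w_i)+\frac12\sum_i\eta_s(w_i)(r_i^2-v).$$
The first sum on the right is nonpositive by the optimality of $w$. The second is zero because $q_i\propto\eta_s(w_i)$. So $W(x_j,s_j)$ never increases, and
$$k\operatorname{Regret}(T)\le W(x_T,s_T)\le W(x_0,V)\le U(x_0,V)+2BN\,h(\epsilon).$$
The result follows from $h(\epsilon)\le\epsilon\ln(e/\epsilon)$. ∎

## 7 The lower bound

### 7.1 Proof of Proposition 5: an embedding of the circle

Extend $I$ to $\mathbb R$ with period one.

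**Lemma 9.** There is a map $E$ from $\mathbb R/\mathbb Z$ to a Hilbert space such that $\|E(a)-E(b)\|=I(a-b)$ for all $a,b$.

*Proof.* Let $G=I^2$. By (1), $G'=-2I\Phi^{-1}$ tends to zero at both ends of $(0,1)$, and $G''=2(\Phi^{-1})^2-2$. This second derivative is integrable. It is also convex, since its derivative is $4z/\varphi(z)$ at $z=\Phi^{-1}(w)$, which is increasing.

The function $G$ is even. Two integrations by parts show that its cosine coefficients, for $n\ge1$, are
$$a_n=-\frac2{(2\pi n)^2}\int_0^1G''(w)\cos(2\pi nw)\,dw .$$
Every integrable convex function $f$ satisfies
$$\int_0^{2\pi}f(t)\cos t\,dt=\int_0^{\pi/2}\big[f(t)-f(\pi-t)-f(\pi+t)+f(2\pi-t)\big]\cos t\,dt\ge0 .$$
Applying this on each period of the cosine gives $a_n\le0$. Since $a_n=O(n^{-2})$ and $G(0)=0$,
$$G(w)=\sum_{n\ge1}|a_n|\big(1-\cos2\pi nw\big).$$
We may therefore take $E(a)=\big(\sqrt{|a_n|/2}\,(\cos2\pi na,\ \sin2\pi na)\big)_{n\ge1}$. ∎

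*Proof of Proposition 5.* (a) By Edmonds' description of the base polytope,
$$P=\{w\ge0:\ w(A)\le\operatorname{rank}(A)\text{ for all }A,\ \ w([N])=k\}.$$
Fix $w\in P$, and call $A$ tight if $w(A)=\operatorname{rank}(A)$. By submodularity, tight sets are closed under union and intersection.

Call two experts equivalent if they lie in the same tight sets. The class of $i$ is $A\setminus A'$, where $A$ is the smallest tight set containing $i$, and $A'$ is the union of the tight subsets of $A$ that omit $i$. So every class has integer weight under $w$.

List a class as $i_1,\dots,i_m$. Put $\theta_t=w_{i_1}+\dots+w_{i_t}$, with $\theta_0=0$, and
$$D_{i_t}=E(\theta_t)-E(\theta_{t-1}).$$
Then $\|D_i\|=I(w_i)$. Since $\theta_m$ is an integer, the vectors sum to zero over each class, and hence over each tight set. They also vanish where $w_i=0$. Thus $(\langle D_i,z\rangle)_i$ preserves every constraint that is tight at $w$, so it lies in $L(w)$.

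(b) By total unimodularity, $P$ is the set of flows in $[0,1]^N$ with the given supplies. Fix a planar embedding and a team $S$. The circulations of a plane graph are exactly the vectors $\big(\theta(\mathrm{left}(i))-\theta(\mathrm{right}(i))\big)_i$, where $\theta$ is a real function on the faces. Represent the circulation $w-\mathbf 1_S$ in this way, and set
$$D_i=E\big(\theta(\mathrm{left}(i))\big)-E\big(\theta(\mathrm{right}(i))\big).$$
By periodicity, $\|D_i\|=I(w_i)$. Each $(\langle D_i,z\rangle)_i$ is a circulation that vanishes wherever $w_i\in\{0,1\}$, so it lies in $L(w)$. ∎

In a balanced family $\sum_iD_i=0$, since $L(w)$ is orthogonal to $\mathbf 1$. The triangle inequality then gives the polygon condition
$$I(w_i)\le\tfrac12F(w)\qquad(w\in P,\ i\in[N]). \tag{6}$$

### 7.2 A martingale of comparators

Nature maintains a fractional comparator $w\in P$ and moves it in step with the losses.

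**Lemma 10.** Fix $C\ge1$ and $\rho\in(0,1]$. Suppose that each $w\in P$ is assigned a finitely supported random pair $(\xi,d)\in\mathbb R^N\times L(w)$ with $|\xi_i|\le C$, $|d_i|\le C\,I(w_i)$, and
$$\mathbb E\Big[2\langle\xi,d\rangle-\sum_i\frac{d_i^2}{I(w_i)}\Big]\ge\rho F(w), \tag{7}$$
where $0/0=0$. Then, for every $y_0$ and $T\ge2$, there is a process $y_j=y_{j-1}+\sigma_j\xi_j$ such that
$$\mathbb E\max_{w\in P}\langle w,y_T\rangle\ge U(y_0,\rho T)-O(\ln T).$$
Given the past, $\xi_j$ is drawn from one of the assigned laws and $\sigma_j$ is an independent uniform sign. The implied constant depends only on $N,C,\rho$.

*Proof.* Let $w_0$ attain $U(y_0,\rho T)$. In step $j$, put $w=w_{j-1}$, $n=T-j+1$ and $\bar\alpha=(\rho n)^{-1/2}$. Draw $(\xi,d)$ from the law assigned to $w$. Let $\alpha$ be the largest number in $[0,\bar\alpha]$ with $w\pm\alpha d\in P$, and set
$$w_j=w+\sigma_j\alpha d,\qquad y_j=y_{j-1}+\sigma_j\xi .$$

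Call the step *short* if $\alpha<\bar\alpha$. The dimension of $L(w_j)$ never increases. On a short step it drops with probability at least $1/2$, because one of $w\pm\alpha d$ lies on a smaller face. So the expected number of short steps is at most $2N$.

For a scalar $a\in(0,1)$ and $0\le t\le\omega=\omega(a)$, (1) and (2) give
$$I(a)-\frac{I(a+t)+I(a-t)}2\le\frac1{I(a)}\int_0^t\frac{(t-y)\,\omega}{\omega-y}\,dy\le\frac{t^2}{2I(a)}+\frac{t^3}{2\omega I(a)}. \tag{8}$$
The last step holds because the integrand is at most $t-y+yt/\omega$. Take $a=w_i$ and $t=\alpha|d_i|$. Since $I(a)^2\le\omega$, the cubic term is at most $C^3\alpha^3$. Coordinates with $w_i\in\{0,1\}$ do not move.

Now let
$$M_j=\langle w_j,y_j\rangle+\sqrt{\rho(T-j)}\,F(w_j).$$
Averaged over $\sigma_j$, the inner product increases by $\alpha\langle\xi,d\rangle$. Also $\sqrt{\rho n}-\sqrt{\rho(n-1)}=\rho\bar\alpha/2+O(1/n)$. Together with (8) and $\sqrt{\rho(n-1)}\le1/\bar\alpha$, this gives
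$$\mathbb E_{\sigma_j}M_j-M_{j-1}\ge\alpha\langle\xi,d\rangle-\frac{\bar\alpha}2\Big(\sum_i\frac{d_i^2}{I(w_i)}+\rho F(w)\Big)-O(1/n).$$
Replacing $\alpha$ by $\bar\alpha$ changes the right side only on short steps, and then by $O(1)$. After this replacement its conditional mean is at least $-O(1/n)$, by (7). Summing over $j$ gives $\mathbb EM_T\ge M_0-O(\ln T)$. Since $M_0=U(y_0,\rho T)$ and $M_T=\langle w_T,y_T\rangle$, the lemma follows. ∎

### 7.3 Proof of the lower bound in Theorem 4

Fix $w\in P$. The vectors in Definition 3 span at most $N$ dimensions, so we may place them in $\mathbb R^N$. Write $D_i=I(w_i)\nu_i$ with unit vectors $\nu_i$. For $J$ uniform on $[N]$, set
$$\xi_i=\sqrt N\,\nu_{i,J},\qquad d_i=I(w_i)\,\xi_i .$$
Then $d\in L(w)$ and $\mathbb E\xi_i^2=1$. So Lemma 10 applies with $\rho=1$ and $C=\sqrt N$.

Fix a learner and $0<V'<V$. Let $\delta=\sqrt{V'/T}$, $y_0=x_0/\delta$ and $\ell_j=-\delta\sigma_j\xi_j$. For large $T$ these losses have range at most $B$. We have
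$$x_T=\delta y_T+\Big(\sum_j\langle p_j,\ell_j\rangle\Big)\mathbf 1,$$
and the sum has mean zero. Since $\delta\,U(x_0/\delta,T)=U(x_0,V')$,
$$k\,\mathbb E\operatorname{Regret}(T)\ge U(x_0,V')-O(T^{-1/2}\ln T).$$

It remains to respect the budget. We have $\operatorname{Var}_{q_j}(\ell_j)\le\delta^2\sum_iq_{j,i}\xi_{j,i}^2$. The right side lies in $[0,N\delta^2]$. Its conditional mean is $\delta^2$, because $q_j$ is announced before $\xi_j$ is drawn. By Azuma's inequality, $\Pr[V_T>V]$ is exponentially small in $T$.

The regret is always $O(\sqrt T)$ in absolute value. Conditioning on $V_T\le V$ therefore changes its mean by $o(1)$. So some realization has $V_T\le V$ and regret at least $U(x_0,V')/k-o(1)$. Let $T\to\infty$, and then $V'\to V$. ∎

## 8 Open problems

1. Our learner is given $V$. We do not know the smallest $c_N$ for which regret $c_N\sqrt{V_T}+O(1)$ is possible at all times, when $N\ge3$.
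2. For $k>1$, our lower bounds concern the average of the best $k$ experts. The exact value against the $k$-th best expert remains open, as does the exact value of $\widehat{\operatorname{Val}}$ for a given $N$.
3. Are flows in non-planar graphs balanced? If so, Theorem 4 would give the exact value for online assignment and for paths in every layered graph.

## Appendix A. Proof of Theorem 2

Nature first perturbs only the underweighted expert, and then switches to the strategy of Section 7.

Let $a=q_i^\star(x_0,V)$. We may assume $\theta\le a$, since otherwise the hypothesis is vacuous. By (6), $a\le1/2$, so $t(1-t)$ is strictly increasing on $[0,a]$. By continuity, there are $c_1>0$ and $0<\gamma<\min\{\theta,1,V/2\}$ such that
$$\partial_sU\cdot\big[q_i^\star(1-q_i^\star)-(a-\theta)(1-a+\theta)\big]\ge c_1$$
whenever $\|x-x_0\|_2\le\gamma$ and $V-\gamma\le s\le V$.

Nature gives expert $i$ loss $\pm\delta$, with independent uniform signs, and gives the other experts loss zero. It stops at the first round $\tau$ at which $\|x_\tau-x_0\|_2>\gamma$, or after $n=\lfloor\gamma^2/(2N\delta^2)\rfloor$ rounds. Throughout this phase $V_j\le n\delta^2\le\gamma$.

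The process $x_j$ is a martingale with $\|\Delta x_j\|_2^2\le N\delta^2$. By Doob's inequality, it leaves the ball within $n$ rounds with probability at most $1/2$. Hence $\mathbb E\tau\ge n/2$.

In each round $j\le\tau$, Taylor's theorem and (4) show that the conditional mean increment of $U(x_j,V-V_j)$ is
$$\delta^2\,\partial_sU\cdot\big[q_i^\star(1-q_i^\star)-q_{j,i}(1-q_{j,i})\big]+O(\delta^3)\ \ge\ c_1\delta^2-O(\delta^3).$$
The error is uniform because the states stay in a compact set on which $U$ is smooth. So, for small enough $\delta\le B$, some realization satisfies
$$U(x_\tau,V-V_\tau)\ge U(x_0,V)+\frac{c_1\gamma^2}{8N}.$$
Apply the lower bound of Theorem 4 to the learner's continuation from this state. This proves the theorem with $c_0=c_1\gamma^2/(8Nk)$. ∎

## Appendix B. Proof of Corollary 6

The upper bound is Theorem 1 with $B=1$ and $V=T/4$.

For the lower bound we verify the hypothesis of Lemma 10. If $F(w)=0$, take $\xi=d=0$. Otherwise let $q_i=I(w_i)/F(w)$, which is at most $1/2$ by (6). There is a set $A$ with $1/3\le q(A)\le2/3$. Indeed, take a single expert of weight at least $1/3$ if one exists, and otherwise add experts until their weight first reaches $1/3$.

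Let $\xi$ equal $1$ on $A$ and $-1$ elsewhere. Put $m=\mathbb E_q[\xi]$ and $d_i=I(w_i)(\xi_i-m)$. Then $d$ sums to zero and vanishes on the integral coordinates of $w$, so $d\in L(w)$. Moreover $|m|\le1/3$, and
$$\langle\xi,d\rangle=\sum_i\frac{d_i^2}{I(w_i)}=(1-m^2)F(w)\ge\frac89F(w).$$
So Lemma 10 applies with $\rho=8/9$ and $C=2$. The losses $\ell_j=(\mathbf 1-\sigma_j\xi_j)/2$ lie in $[0,1]^N$. They give every learner expected regret at least $U(0,8T/9)/(2k)-O_N(\ln T)$. ∎

## Appendix C. Proof of Proposition 7

Fix $0<V'<V$, and take $T$ large enough that $\delta=\sqrt{V'/T}\le B/2$. With independent uniform signs $\sigma_{j,i}$, let
$$\ell_{j,i}=-\delta\,\sigma_{j,i}\,\mathbf 1\{p_{j,i}\le N^{-1/2}\}.$$
Keep $T$ fixed and let $N\to\infty$. The following limits hold in probability, uniformly over learners.

Since $\mathbb E\langle p_j,\ell_j\rangle^2\le\delta^2N^{-1/2}$, the learner's losses tend to zero. Hence $\widehat V_T\le V'+o(1)$. At most $T\sqrt N$ experts ever have a loss set to zero, which changes the top-$k$ average by $o(1)$.

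By the law of large numbers, the regret therefore tends to $\epsilon^{-1}\int_{1-\epsilon}^1Q_T(u)\,du$, where $Q_T$ is the quantile function of $\delta\sum_{j\le T}\sigma_{j,1}$. These sums have second moment $V'$. So, by the central limit theorem, the expression converges as $T\to\infty$ to
$$\frac{\sqrt{V'}}\epsilon\int_{1-\epsilon}^1\Phi^{-1}(u)\,du=\frac{I(\epsilon)}\epsilon\sqrt{V'} .$$
Letting $V'\to V$ completes the proof. ∎
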